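# A Short Convergence Proof for the Kim–Buong Iteration Method for a System of Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Kim and Buong's strong convergence theorem for $N$ monotone equilibrium problems that have a common solution and satisfy the usual convexity and semicontinuity conditions. The iterates converge to the common solution of least norm whenever the positive regularization parameters $\alpha_n$ and step sizes $\beta_n$ satisfy $\alpha_n\to0$, $\sum\alpha_n\beta_n=\infty$, and eventually $\beta_n\le 1/(2N)$. These conditions follow from the original ones. The proof expands one square and extracts one weak limit. It needs no regularization path, no projection onto the solution set, and no preliminary bound on the iterates. The same argument covers monotone approximations of the bifunctions with error level $h_n=o(\alpha_n)$, and systems of variational inequalities.

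## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F_1,\dots,F_N$ are real functions on $C\times C$. The associated system of equilibrium problems asks for a point of

$$
S:=\{z\in C: F_i(z,v)\ge0\ \ \forall v\in C,\ i=1,\dots,N\}. \tag{1.1}
$$

Our standing assumptions are that $S\neq\emptyset$ and that each $F=F_i$ obeys the following.

**Condition 1.** For all $u,v,z\in C$:

(A1) $F(u,u)=0$;

(A2) $F(u,v)+F(v,u)\le0$;

(A3) $F(u,\cdot)$ is convex and lower semicontinuous;

(A4) $\limsup_{s\downarrow0}F((1-s)u+sz,v)\le F(u,v)$.

For $N=1$, this is the problem of Blum and Oettli [1]. Systems were studied by Combettes and Hirstoaga [2]. Kim and Buong [3] proposed to solve (1.1) by the method

$$
\begin{gathered}
x_0\in H,\\
u_n^i\in C:\quad F_i(u_n^i,v)+\langle u_n^i-x_n,v-u_n^i\rangle\ge0\quad\forall v\in C,\ i=1,\dots,N,\\
x_{n+1}=x_n-\beta_n\Big[\sum_{i=1}^N(x_n-u_n^i)+\alpha_nx_n\Big].
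\end{gathered}\tag{1.2}
$$

Under Condition 1, each inequality in (1.2) has exactly one solution $u_n^i$ [1, 2]. This fact makes the method well defined, but it plays no part in our proofs, which apply to any sequences satisfying (1.2).

The main theorem of Kim and Buong [3, Theorem 2.8] states that $\{x_n\}$ converges strongly to the least-norm point of $S$ if $0<\alpha_n\le1$, $\beta_n>0$, and

$$
\alpha_n\to0,\qquad \frac{|\alpha_n-\alpha_{n+1}|}{\alpha_n^2\beta_n}\to0,\qquad \sum_n\alpha_n\beta_n=\infty,\qquad \limsup_{n\to\infty}\frac{\beta_n(2N+\alpha_n)^2}{\alpha_n}<1. \tag{1.3}
$$

Their Theorem 2.9 admits bifunctions known only up to an error level $h_n$ with

$$
\frac{h_n+h_{n+1}}{\alpha_n^2\beta_n}\to0. \tag{1.4}
$$

Their proof is by iterative regularization (cf. [4]). It constructs a Tikhonov path by maximal monotonicity, proves that the path converges by the demiclosedness principle, estimates its increments, and shows that the iterates track it. Approximate data require a second path.

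One can also view (1.2) as an iteration of Halpern type [5] with anchor $0$. For closely related iterations it is known that no condition on $\alpha_n-\alpha_{n+1}$ is needed; see Maingé [6], Maingé and Măruşter [7], and [8–10]. The usual argument begins with three preparations:

1. The solution set is shown to be closed and convex.
2. The expected limit is introduced as a projection onto that set, with its variational characterization.
3. The iterates are shown to be bounded.

A case distinction or a special lemma on nonmonotone sequences then follows. The shortest variant known to us replaces this last part by keeping the residual, divided by the anchoring parameter, inside a scalar recursion and passing to an extremal subsequence. We recall this device from work on contraction-proximal point methods (cf. [11]) and use it below. We also write the recursion with squared distances only, as is customary in geodesic spaces [12].

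The simplification offered here, which we have not seen elsewhere, removes the three preparations as well. We do not choose the limit in advance. Instead, we prove

$$
\limsup_{n\to\infty}\|x_n-p\|^2\le\|p\|^2-L\qquad\text{for every }p\in S,
$$

where $L$ is the lower limit of a penalized squared norm of $x_n$ and does not depend on $p$. This inequality is used three times. With an arbitrary $p$, it shows that $L$ is finite, which produces a point $u^*\in S$ with $\|u^*\|^2\le L$. With $p=u^*$, it gives strong convergence. With $p$ arbitrary again, it shows that $u^*$ has least norm.

The argument requires only

$$
\alpha_n,\beta_n>0,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n\beta_n=\infty,\qquad \beta_n\le\frac1{2N}\ \text{ for large }n, \tag{1.5}
$$

and $h_n/\alpha_n\to0$ for monotone approximate data. Condition (1.3) gives $\beta_n<\alpha_n/(4N^2)$ for large $n$, so it implies (1.5). Multiplying (1.4) by $\alpha_n\beta_n\to0$ then gives $h_n/\alpha_n\to0$. Hence Section 2 covers all parameters allowed in [3]. Section 3 treats variational inequalities.

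## 2. Main Results

We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. Two textbook facts are used: bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. By the second, convex lower semicontinuous functions on $C$ or $H$ are weakly lower semicontinuous.

We begin with two classical observations and their proofs. The first is a form of [13, Lemma 2.5], and the second is Minty's argument [14] in the setting of [1].

**Lemma 2.1.** *Let real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_nc_n$ and $0\le t_n\le1$ for large $n$, with $\sum t_n=\infty$. Then $\limsup a_n\le\limsup c_n$ in $[-\infty,\infty]$.*

*Proof.* Let $c>\limsup c_n$ be real. From some index $m$ on, $a_{n+1}-c\le(1-t_n)(a_n-c)$. Hence $a_n-c\le(a_m-c)\prod_{k=m}^{n-1}(1-t_k)\to0$. □

**Lemma 2.2.** *Let $F$ satisfy Condition 1 and let $w\in C$. If $F(v,w)\le0$ for all $v\in C$, then $F(w,v)\ge0$ for all $v\in C$.*

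*Proof.* For $v_s=(1-s)w+sv$ with $0<s<1$,

$$
0=F(v_s,v_s)\le(1-s)F(v_s,w)+sF(v_s,v)\le sF(v_s,v).
$$

Divide by $s$ and apply (A4). □

**Theorem 2.3.** *Let $F_1,\dots,F_N$ satisfy Condition 1, let $S\ne\emptyset$, and assume (1.5). Then the sequence $\{x_n\}$ in (1.2) converges strongly to the unique point of least norm in $S$.*

*Proof.* Put

$$
t_n=\alpha_n\beta_n,\qquad r_n=\sum_{i=1}^N\|x_n-u_n^i\|^2,\qquad E_n=(1-2t_n)\|x_n\|^2+\frac{r_n}{\alpha_n}.
$$

Since $t_n\to0$, we may consider only indices so large that $t_n\le1/4$ and $2N\beta_n\le1$. Let $L=\liminf E_n\in[0,\infty]$.

*The estimate.* By (1.2) and (A2),

$$
F_i(v,u_n^i)\le\langle x_n-u_n^i,\,u_n^i-v\rangle\qquad\forall v\in C. \tag{2.1}
$$

Let $p\in S$. For $v=p$ the left side is nonnegative, so

$$
\sum_{i=1}^N\langle x_n-u_n^i,\,x_n-p\rangle\ge r_n. \tag{2.2}
$$

Also, by the Cauchy–Schwarz inequality,

$$
\|x_{n+1}-x_n\|^2\le2N\beta_n^2r_n+2t_n^2\|x_n\|^2\le\beta_nr_n+2t_n^2\|x_n\|^2 .
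$$

Expanding the square and using $2\langle x_n,x_n-p\rangle=\|x_n\|^2+\|x_n-p\|^2-\|p\|^2$, we get

$$
\begin{aligned}
\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-2\beta_nr_n-2t_n\langle x_n,x_n-p\rangle+\|x_{n+1}-x_n\|^2\\
&\le(1-t_n)\|x_n-p\|^2+t_n\big(\|p\|^2-E_n\big).
\end{aligned}\tag{2.3}
$$

By Lemma 2.1,

$$
0\le\limsup_{n\to\infty}\|x_n-p\|^2\le\|p\|^2-L\qquad\forall p\in S. \tag{2.4}
$$

*The limit.* Since $S\neq\emptyset$, (2.4) shows that $L<\infty$. Choose a subsequence along which $E_n\to L$. Along it, $\|x_n\|^2\le E_n/(1-2t_n)\to L$ and $r_n\le\alpha_nE_n\to0$. Along a further subsequence, therefore, $x_n\rightharpoonup u^*$ and $u_n^i\rightharpoonup u^*$ for every $i$, where

$$
u^*\in C,\qquad\|u^*\|^2\le L.
$$

The right side of (2.1) tends to $0$ along this subsequence, so (A3) gives $F_i(v,u^*)\le0$ for all $v\in C$ and all $i$. By Lemma 2.2, $u^*\in S$.

Taking $p=u^*$ in (2.4) shows that the whole sequence converges strongly to $u^*$. For any $p\in S$, (2.4) now gives $\|u^*-p\|^2\le\|p\|^2-\|u^*\|^2$. Thus $u^*$ is the unique point of least norm in $S$. □

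We turn to approximate data. Let $F_i^n:C\times C\to\mathbf R$ satisfy (A2) and

$$
|F_i^n(u,v)-F_i(u,v)|\le h_n\,g(\|u\|)\,\|u-v\|\qquad\forall u,v\in C, \tag{2.5}
$$

where $h_n\ge0$ and $g:[0,\infty)\to[0,\infty)$. Property (A2) of the approximations is implicit in [3], where it is used in the proofs of Lemma 2.3 and Theorem 2.9; see also Remark 2.5 below. The assumption made in [3] that $g$ is bounded on bounded sets is not needed.

**Theorem 2.4.** *In addition to the hypotheses of Theorem 2.3, let the $F_i^n$ satisfy (A2) and (2.5), with $h_n/\alpha_n\to0$. Let $\{x_n\}$ and $\{u_n^i\}$ satisfy (1.2) with $F_i^n$ in place of $F_i$ at step $n$. Then $\{x_n\}$ converges strongly to the point of least norm in $S$.*

*Proof.* Define $t_n,r_n,E_n,L$ as before. Inequality (2.1) holds for $F_i^n$, so (2.5) yields

$$
F_i(v,u_n^i)\le\langle x_n-u_n^i,\,u_n^i-v\rangle+h_ng(\|v\|)\|u_n^i-v\|\qquad\forall v\in C. \tag{2.6}
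$$

Fix $p\in S$, and put $\delta_n=h_ng(\|p\|)$ and $\eta_n=N\delta_n/\alpha_n$. Both tend to $0$, so we may assume that both are less than $1$. With $v=p$, (2.6) gives

$$
\|u_n^i-p\|^2\le\langle x_n-p,\,u_n^i-p\rangle+\delta_n\|u_n^i-p\|,
$$

whence $\|u_n^i-p\|\le\|x_n-p\|+\delta_n$. Inserting this bound into (2.6), we obtain in place of (2.2)

$$
\sum_{i=1}^N\langle x_n-u_n^i,\,x_n-p\rangle\ge r_n-N\delta_n\big(\|x_n-p\|+\delta_n\big).
$$

The right side of (2.3) therefore increases by

$$
2N\beta_n\delta_n\big(\|x_n-p\|+\delta_n\big)\le t_n\eta_n\big(\|x_n-p\|^2+3\big).
$$

With $\tau_n=(1-\eta_n)t_n$, this gives

$$
\|x_{n+1}-p\|^2\le(1-\tau_n)\|x_n-p\|^2+\tau_n\,\frac{\|p\|^2-E_n+3\eta_n}{1-\eta_n}.
$$

Here $\sum\tau_n=\infty$, and the fraction has upper limit $\|p\|^2-L$, also when $L=\infty$. So Lemma 2.1 again gives (2.4).

The second part of the proof of Theorem 2.3 now applies with (2.6) in place of (2.1). Indeed, for fixed $v$ the additional term tends to $0$ along the chosen subsequence, on which $u_n^i$ is bounded. □

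*Remark 2.5.* Property (A2) of the approximations cannot simply be omitted. Take $H=C=\mathbf R$, $N=1$, $F_1=0$ and $F_1^n(u,v)=-h_nu^3(v-u)$, so that (2.5) holds with $g(s)=1+s^3$. Assume (1.3), (1.4) and $0<h_n\le\beta_n^2$. The subproblem is $u-h_nu^3=x_n$, which always has a root with $|u|\ge h_n^{-1/2}$. Choosing such a root gives $|x_{n+1}-(1-\beta_n-t_n)x_n|\ge1$ for every $n$. Since $\beta_n+t_n\to0$, the sequence $\{x_n\}$ diverges.

## 3. Applications

Let $A_1,\dots,A_N:C\to H$ be monotone, that is, $\langle A_i(u)-A_i(v),u-v\rangle\ge0$ on $C\times C$. Let them also be hemicontinuous, that is, weakly continuous along segments. The corresponding system of variational inequalities asks for $u^*\in C$ with

$$
\langle A_i(u^*),v-u^*\rangle\ge0\qquad\forall v\in C,\ i=1,\dots,N. \tag{3.1}
$$

Let $A_i^n:C\to H$ be monotone mappings with $\|A_i^n(u)-A_i(u)\|\le h_ng(\|u\|)$ on $C$, where $h_n$ and $g$ are as in (2.5). Exact data correspond to $A_i^n=A_i$ and $h_n=0$.

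**Theorem 3.1.** *For such mappings, suppose that (3.1) has a solution, that (1.5) holds, and that $h_n/\alpha_n\to0$. If $x_n\in H$ and $u_n^i\in C$ satisfy*

$$
\begin{gathered}
\langle A_i^n(u_n^i)+u_n^i-x_n,\,v-u_n^i\rangle\ge0\qquad\forall v\in C,\ i=1,\dots,N,\\
x_{n+1}=x_n-\beta_n\Big[\sum_{i=1}^N(x_n-u_n^i)+\alpha_nx_n\Big],
\end{gathered}\tag{3.2}
$$

*then $\{x_n\}$ converges strongly to the solution of (3.1) of least norm.*

*Proof.* The bifunctions $F_i(u,v)=\langle A_i(u),v-u\rangle$ vanish on the diagonal and are continuous and affine in $v$. Monotonicity gives (A2), and hemicontinuity gives (A4). The bifunctions $F_i^n(u,v)=\langle A_i^n(u),v-u\rangle$ satisfy (A2) and (2.5). Apply Theorem 2.4. □

When $C=H$, the subproblems in (3.2) are the equations $A_i^n(u_n^i)+u_n^i=x_n$, and the limit is the common zero of $A_1,\dots,A_N$ of least norm. Thus Theorem 3.1 contains Theorems 3.1–3.4 of [3].
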